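# The Price of Block Regularization: Gain Versus Worst-Case Loss in $m\times2$ Cross Validation

Claude

*Autonomous unpublished manuscript*

Block-regularized $m\times2$ cross validation keeps the overlaps of the training sets near $n/4$ in order to lower the variance. We determine how much any choice of partitions can gain over random splitting at a given worst-case loss. The data are i.i.d., algorithms are deterministic and symmetric, and the equally weighted half-splits are chosen independently of the data. A design multiplies the splitting part of the variance by $1+(m-1)\kappa$. Its *gain* $G\le1/(n-2)$ is $-\kappa$ for mean regression, and its *risk* is the largest positive $\kappa$ over all algorithms, losses, and distributions. For $m<n$, the largest gain at zero risk is exactly $2/(n(n-3))$, and a nested volume sampling algorithm attains it. For $m\le n/4$ and $n\to\infty$ through multiples of 4, the least risk has a phase transition. If $nG\to\theta\in(0,\sqrt6-2)$, it is $\exp(-\Theta(\sqrt n))$. If $nG\to\theta\in(\sqrt6-2,1]$, it is asymptotic to $(\theta^2+4\theta-2)/n^2$. For $n^{-2}\ll G\ll n^{-1}$, it is $2^{-(1+o(1))\sqrt{2/G}}$. Consequently, for large $n$, every block-regularized design is worse than random splitting for some algorithm.

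## 1 Introduction

An $m\times2$ cross validation averages $m$ replications of two-fold cross validation (Dietterich, 1998). McCarthy (1976) chose the replications with orthogonal arrays, and Wang, Wang, Jia, and Li (2014) studied three replications whose training sets overlap in exactly $n/4$ samples. Wang, Wang, Li, Yang, and Yang (2017) called a partition set *block-regularized* if no overlap deviates from $n/4$ by more than the mean absolute deviation under random splitting. They called it *balanced* if all overlaps equal $n/4$.

Their theorem 1 states that block regularization never increases the variance and that balanced sets minimize it. The argument assumes an inequality $\omega+\gamma>2\tau$ among three covariances of losses. It also treats these covariances as independent of the overlap, which their remark 4 acknowledges to be an approximation. The approximation matters.

**Example 1.** Let $n=8$, let the predictors $\xi_i$ be independent fair signs, and let all responses be zero. For a training set $T$, write $\Pi_d(T)=\sum_{J\subseteq T,|J|=d}\prod_{i\in J}\xi_i$. Use squared loss and predict
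$$\big(18-2\Pi_4(T)+4\xi\,\Pi_3(T)\big)^{1/2}$$
at the test point $\xi$. By equation 3.5 below, two two-fold estimators with overlap $0,1,2,3,4$ have covariance $10,1,4,1,10$. The mean covariance under random splitting is $2.8$, whereas balanced partitions give $4$. For $m=7$, the variance is $26.8/7$ with random partitions and $34/7$ with balanced ones. Yet $\omega+\gamma-2\tau=16>0$.

It is natural to ask whether another design has the guarantee claimed for block regularization, and how much it can gain. Theorem 4 answers this question and also gives the price of larger gains. A design that is never worse than random splitting keeps at most a fraction of about $2/n$ of the gain of a balanced design. For $m\le n/4$, any fixed fraction below $\sqrt6-2\approx0.449$ can be kept at a risk of $\exp(-\Theta(\sqrt n))$. Any larger fixed fraction costs a risk of order $n^{-2}$.

Earlier work mainly seeks designs of small variance. Lee (1982) did so for incomplete U-statistics, and Fuchs and Krautenbacher (2016) did so for cross validation. The closest recent work is by O'Connell and Speiser (2026). They derive an exact variance identity from the Hoeffding decomposition and show that a design balanced up to a given order removes the splitting noise up to that order. Our equation 3.5 is a case of their identity. Our question concerns all orders at once, including those that a design does not balance. Comparing a design with independent sampling over all integrands is familiar in numerical integration (Owen, 1997), and our lower bound is a linear programming argument in the manner of Delsarte (1973). To our knowledge, the trade-off obtained here is new.

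Section 2 fixes the notation. Section 3 describes the possible covariance functions and proves the lower bounds. Section 4 constructs the designs, section 5 matches them to the bounds, and section 6 concludes.

## 2 Notations and Definitions

Throughout, $n=2k\ge8$ is a multiple of 4 and $m\ge2$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

**Definition 1.** A *problem* consists of a distribution for the i.i.d. samples $z_1,\dots,z_n$, a deterministic algorithm that is symmetric in its training samples, and a loss. The loss on a test sample, after training on $k$ other samples, must have a finite second moment.

For a $k$-subset $S$ of $\{1,\dots,n\}$, let $\hat\mu_{HO}(S)$ be the average loss on $S^c$ after training on $S$. The two-fold estimator is $\hat\mu(S)=\frac12(\hat\mu_{HO}(S)+\hat\mu_{HO}(S^c))$. When $|S\cap S'|=x$, put
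$$f(x)=\operatorname{Cov}(\hat\mu_{HO}(S),\hat\mu_{HO}(S')),\qquad g(x)=\operatorname{Cov}(\hat\mu(S),\hat\mu(S'))=\tfrac12\big(f(x)+f(k-x)\big).$$
We also write $y=k-x$, $r=4x/n-1$, and $t=\sqrt n\,r$.

**Definition 2.** A *design* is a joint distribution of $k$-subsets $S_1,\dots,S_m$, independent of the data. Its estimator is $\hat\mu_{m\times2}=m^{-1}\sum_i\hat\mu(S_i)$. Its *overlap law* $\nu$ is the law of $|S_i\cap S_j|$ for a uniformly chosen pair $i\ne j$, symmetrized under $x\mapsto k-x$.

Random splitting has the hypergeometric overlap law $p(x)=\binom kx^2/\binom nk$, under which $t$ is asymptotically standard normal. Let $U$ be the average of $\hat\mu(S)$ over all $S$. Then $\operatorname{Var}U=E_pg$, and the *splitting variance* is $V=\operatorname{Var}(\hat\mu(S)-U)=g(k)-E_pg$. All designs tie when $V=0$. When $V>0$, expanding the variance of an average gives
$$\operatorname{Var}(\hat\mu_{m\times2})=\operatorname{Var}U+\frac Vm\big(1+(m-1)\kappa\big),\qquad\kappa=\frac{E_\nu g-E_pg}{V}.\tag{2.1}$$

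We use the following standard facts about the Johnson scheme (Delsarte, 1973). The operator
$$(\mathcal Lh)(x)=y^2\,[h(x)-h(x+1)]+x^2\,[h(x)-h(x-1)]$$
is self-adjoint in $L^2(p)$. Its eigenfunctions are the Hahn polynomials $Q_0,\dots,Q_k$, with eigenvalues $\lambda_j=j(n+1-j)$. They satisfy $Q_j(k)=1$, $Q_j(k-x)=(-1)^jQ_j(x)$, and
$$E_pQ_j^2=\frac1{N_j},\qquad N_j=\binom nj\frac{n+1-2j}{n+1-j}.$$
They also satisfy
$$rQ_j=(1-\zeta_j)Q_{j+1}+\zeta_jQ_{j-1},\qquad\zeta_j=\frac{j(n+2-2j)}{n(n+1-2j)}\quad(0\le j<k).\tag{2.2}$$
Thus $N_2=n(n-3)/2$ and $Q_2=((n-1)r^2-1)/(n-2)$. Moreover, $n^2Q_4$ is an even quartic in $t$ whose coefficients converge to those of $t^4-6t^2+3$.

Put $q_j=E_\nu Q_j$, which vanishes for odd $j$. If $f=\sum_jv_jQ_j$, then
$$\operatorname{Var}U=v_0,\qquad V=\sum_{j=2,4,\dots}v_j,\qquad\kappa V=E_\nu f-E_pf=\sum_{j=2,4,\dots}v_jq_j.\tag{2.3}$$

**Definition 3.** The *gain* and the *risk* of a design are
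$$G=-q_2=\frac{1-(n-1)E_\nu r^2}{n-2},\qquad R=\max\Big(0,\ \sup_{\text{problems with }V>0}\kappa\Big).$$
Let $R^*_{n,m}(G)$ be the infimum of the risks of designs with gain at least $G$.

**Remark 1.** The number $(n-2)G$ is the fraction by which the design reduces the mean squared deviation of the overlaps from $n/4$. It equals 1 exactly for balanced designs. For mean regression with squared loss, equation 3.5 makes $f$ quadratic, so $-\kappa=G$. A design is never worse than random splitting if and only if $R=0$.

## 3 Theoretical Analysis of $\operatorname{Var}(\hat\mu_{m\times2})$

A hold-out estimator is additive in its test samples, so not every nonnegative sequence $(v_j)$ can occur. We first describe the restriction.

Let $u_d(x)=\binom xd$, with $u_{-1}=0$. Binomial identities give
$$\mathcal Lu_d=d\,x\,u_d-y^2u_{d-1}=\lambda_du_d-(k-d+1)^2u_{d-1}.\tag{3.1}$$
For $0\le d\le k$, we have $E_pu_d=\binom kd^2/\binom nd$. Put $h_d=u_d/E_pu_d$. Then
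$$\mathcal Lh_d=\lambda_d(h_d-h_{d-1})\qquad(1\le d\le k).\tag{3.2}$$
Hence $E_p[h_{d-1}Q_j]=(1-\lambda_j/\lambda_d)E_p[h_dQ_j]$. Starting from $E_p[h_kQ_j]=1$, we obtain
$$\eta_{d,j}:=E_p[h_dQ_j]=\frac{(d)_j}{(n-d)_j},\tag{3.3}$$
where $(d)_j$ is the falling factorial.

**Definition 4.** A *generator of order $d$*, where $1\le d\le k$, is a function $B(\mathcal L)h_d$ with $B(\lambda)=(\alpha+\beta\lambda)^2$ for real $\alpha,\beta$, or with $B(\lambda)=\lambda$.

Write $B_j=B(\lambda_j)$. A generator has coefficients
$$v_j=W_jB_j\ge0,\qquad W_j=N_j\eta_{d,j}\ge\binom dj\frac{n+1-2j}{n+1-j},\tag{3.4}$$
and $W_j=0$ for $j>d$. We define its $V$ and $\kappa$ by equation 2.3.

**Lemma 1.** *For every problem, $f$ is a nonnegative combination of generators. Conversely, every $(\alpha+\beta\mathcal L)^2h_d$ is the function $f$ of a regression problem with bounded squared loss.*

**Proof.** Use the decomposition of Hoeffding (1948), and fix an index set $J$ of size $d\ge1$. The component of $\hat\mu_{HO}(S)$ on $J$ has three possible forms:

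- a random variable $a$, if $J\subseteq S$;
- a random variable $b_i$, if $J\setminus S=\{i\}$;
- zero otherwise.

The variables $a$ and $b_i$ do not depend on $S$, and their joint law is invariant under permutations of $J$. Components on different sets are uncorrelated.

Let $b$ be the average of the $b_i$, and put $\Delta=E(b_i-b)^2$. By symmetry, $E[ab_i]=E[ab]$ and $Eb_i^2=Eb^2+\Delta$. For $i\ne i'$, also $E[b_ib_{i'}]=Eb^2-\Delta/(d-1)$.

The sets $S\cap S'$ and $S^c\cap S'^c$ have size $x$, and the other two intersections have size $y$. Counting the sets $J$ of each type and using equation 3.1, we find that order $d$ contributes
$$E\big[a^2u_d+2ab\,yu_{d-1}+b^2(xu_{d-1}+y^2u_{d-2})\big]+\frac{\Delta}{d-1}\,\mathcal Lu_{d-1}\tag{3.5}$$
to $f$. The last term is absent for $d=1$.

For $d\le k$, put $M=(\lambda_d-\mathcal L)/(k-d+1)-d$. Equation 3.1 and $\lambda_d-\lambda_{d-1}=2(k-d+1)$ give
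$$Mu_d=(k-d+1)u_{d-1}-du_d=yu_{d-1},$$
$$M^2u_d=d^2u_d-2(d-1)(k-d+1)u_{d-1}+(k-d+2)^2u_{d-2}=xu_{d-1}+y^2u_{d-2}.$$
The bracket in equation 3.5 is therefore $(a+bM)^2u_d$. Its expectation is a sum of two such expressions with constant $a,b$, because the second-moment matrix of $(a,b)$ is positive semidefinite. For $d=k+1$, we have $a=0$, and the bracket equals $b^2u_{k-1}$. Larger orders do not occur. This proves the first claim.

For the converse, take fair signs as predictors and zero responses, as in example 1. Given constants $a,b$, predict
$$\big(A+a\Pi_d(T)+kb\,\xi\,\Pi_{d-1}(T)\big)^{1/2},\tag{3.6}$$
with $A$ large enough that the radicand is nonnegative. Then $f=(a+bM)^2u_d$, and $a+bM$ ranges over all affine functions of $\mathcal L$. ∎

By lemma 1, the $\kappa$ of a problem is a weighted average of the $\kappa$ of generators. It is also a weighted average of $q_2,q_4,\dots$.

We record an elementary bound. Let $n\ge24$, and put $\sigma=B_2+B_4$ for a generator. The numbers $\lambda_2/n,\lambda_4/n,\lambda_6/n$ are bounded and separated from one another, and $\lambda_j/n\le j$. Linear interpolation of $\alpha+\beta\lambda$ gives
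$$B(\lambda)=\sum_{i=0}^2A_i(\lambda/n)^i,\quad|A_i|\le C\sigma,\quad B_j\le Cj^2\sigma\ \ (j\ge1),\quad\sigma\le C(B_4+B_6).\tag{3.7}$$
These bounds are immediate for $B(\lambda)=\lambda$.

**Lemma 2.** *Let $n\ge24$.*

*i. Suppose that $a>0$, $q_2\le-a/n$, $q_4\le-a/n^2$, and $\sum_{j\ge6}N_jq_j^2\le b^2$. Then $\kappa V\le0$ for every generator whose order satisfies $d\le\sqrt n$ and $bd^2/n\le ca$.*

*ii. If $|\nu/p-1|\le A$, every nonzero generator of order $d\ge8$ has $|\kappa|\le CAn^62^{-d}$.*

**Proof.** (i) For $d\le5$, only $q_2$ and $q_4$ occur in $\kappa V$. For $d\ge6$, put $s=d/\sqrt n\le1$. By equation 3.4,
$$v_2q_2+v_4q_4\le-ca(s^2B_2+s^4B_4)\le-cas^4\sigma.$$
Next, $\eta_{d,j}\le(2d/n)^j$ and $N_j\le n^j/j!$, so $W_j|q_j|\le b(2s)^j/\sqrt{j!}$ for $j\ge6$. By equation 3.7, these terms contribute at most $Cbs^6\sigma$ in total. The claim follows.

(ii) Choose an even $j$ with $j\le d/2<j+2$. Equation 3.4 gives $W_j,W_{j+2}\ge c2^d/n^2$, so $V\ge c2^dn^{-2}(B_j+B_{j+2})$. The norm of $\mathcal L$ on bounded functions is at most $n^2$. Since $h_d\ge0$ and $E_ph_d=1$, self-adjointness gives
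$$|\kappa V|=\big|E_p\big[h_d\,B(\mathcal L)(\nu/p-1)\big]\big|\le A(|\alpha|+n^2|\beta|)^2\le CAn^4(B_j+B_{j+2}).$$
The last step uses $1\le\lambda_{j+2}-\lambda_j$ and $\lambda_j\le n^2$. For $B(\lambda)=\lambda$, use $|\kappa V|\le An^2$ instead. ∎

**Theorem 1.** *Every design has the following properties.*

*i. For $2\le d\le k$,*
$$R\ \ge\ 2\,\frac{\binom kd}{\binom nd}\left(\frac{n(n-3)}2\cdot\frac{d(d-1)}{(n-d)(n-d-1)}\,G-1\right).\tag{3.8}$$

*ii. $R\ge q_4$.*

*iii. If $R=0$, then $G\le2/(n(n-3))$, and $\kappa\ge-C/n^2$ for every problem with $V>0$.*

**Proof.** (i) Define the linear functional
$$\Lambda(h)=(1-R)E_ph+\tfrac R2\big(h(0)+h(k)\big)-E_\nu h.$$
It vanishes on polynomials of degree at most one. For any problem, $\Lambda(f)=RV-(E_\nu f-E_pf)\ge0$.

For $d\ge2$, put $H_d=h_d/\eta_{d,2}$ and $D_d=\Lambda((\mathcal L-\lambda_2)H_d)$. Equations 3.2 and 3.3 give
$$(\mathcal L-\lambda_2)H_d=(\lambda_d-\lambda_2)(H_d-H_{d-1})\qquad(d\ge3).\tag{3.9}$$
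Apply $\mathcal L-\lambda_2$ once more. By the converse part of lemma 1,
$$0\le\Lambda\big((\mathcal L-\lambda_2)^2H_d\big)=(\lambda_d-\lambda_2)(D_d-D_{d-1}).$$
The polynomial $(\mathcal L-\lambda_2)H_2$ has degree at most one, so $D_2=0$. Hence every $D_d$ is nonnegative. By equation 3.9, $\Lambda(H_d)$ is nondecreasing in $d$.

Now $\Lambda(H_2)=N_2\Lambda(Q_2)=N_2(G+R)$. Also $E_\nu h_d\ge0$, $h_d(0)=0$, and $h_d(k)=\binom nd/\binom kd$. Therefore
$$N_2\eta_{d,2}(G+R)\le\Lambda(h_d)\le1+\frac R2\cdot\frac{\binom nd}{\binom kd},$$
which implies equation 3.8.

(ii) The problem with $f=(\mathcal L-\lambda_2)^2h_4$ has $v_2=0$, $v_4>0$, and $v_j=0$ for $j>4$. Its $\kappa$ equals $q_4$.

(iii) The bound on $G$ is equation 3.8 with $d=k$. For the second claim, we may assume $n\ge24$, because $|\kappa|\le1$. It suffices to treat generators, and those of order at most 3 have $\kappa V=-GV$.

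Since $R=0$, we have $0\le\Lambda(H_d)\le\Lambda(H_k)\le1$. Thus $0\le\Lambda(h_d)\le\eta_{d,2}\le4d^2/n^2$. By equation 3.2,
$$|\Lambda((\mathcal L/n)^ih_d)|\le4(2d)^id^2/n^2\qquad(i=0,1,2).$$
Equation 3.7 then gives $-\kappa V\le C\sigma d^4/n^2$. On the other hand, $V\ge c\sigma d^4$. For $d=4,5$, this follows from $V=v_2+v_4$. For $d\ge6$, it follows from $V\ge v_4+v_6$ and equations 3.4 and 3.7. ∎

**Remark 2.** The proofs of parts i and ii use only the problems with $f=(\mathcal L-\lambda_2)^2h_d$. Those with $V>0$ have $d\ge4$ and $\operatorname{Var}U=\lambda_2^2\le Cv_4\le CV$. By equation 2.1, both lower bounds therefore hold, up to a constant factor, for the worst relative increase in the *total* variance.

**Remark 3.** Wang et al. (2017) write $\omega,\tau,\gamma$ for the covariances of two losses on distinct test samples when, respectively, neither, one, or both test samples belong to the other training set. For the algorithm in equation 3.6,
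$$\omega=a^2u_d,\qquad\tau=\omega+kab\,u_{d-1},\qquad\gamma=\omega+2kab\,u_{d-1}+k^2b^2u_{d-2}.$$
Hence $\omega+\gamma-2\tau=k^2b^2\binom x{d-2}$. The problems in remark 2 have $b\ne0$, so they satisfy $\omega+\gamma>2\tau$ at $x=n/4$ whenever $d\le n/4+2$. Example 1 is the case $n=8$, $d=4$.

## 4 Construction Algorithms

Identify a partition with its sign vector $\mathbf s\in\{\pm1\}^n$, which is orthogonal to the all-ones vector $\mathbf 1$. Two sign vectors have inner product $nr$.

The first construction is volume sampling (Ermakov & Zolotukhin, 1960; Deshpande, Rademacher, Vempala, & Wang, 2006), in the sequential form used for determinantal processes (Hough, Krishnapur, Peres, & Virág, 2006). Given $\mathbf s_1,\dots,\mathbf s_i$, proceed as follows:

1. Draw a uniformly random partition $\mathbf s$.
2. Accept it as $\mathbf s_{i+1}$ with probability $n^{-1}\operatorname{dist}^2(\mathbf s,\operatorname{span}(\mathbf s_1,\dots,\mathbf s_i))$. Otherwise, return to step 1.

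The algorithm is nested: increasing $m$ preserves all earlier partitions.

**Theorem 2.** *For $2\le m\le n-1$, this design has $R=0$ and $G=2/(n(n-3))$.*

**Proof.** For uniform $\mathbf s$, the matrix $E\mathbf s\mathbf s^\top$ is $n/(n-1)$ times the projection onto $\mathbf 1^\perp$. The acceptance probability is therefore $(n-1-i)/(n-1)$, whatever the earlier vectors are.

It follows that the joint probability of $\mathbf s_1,\dots,\mathbf s_m$ is proportional to the product of the squared distances. This product is their Gram determinant, which is symmetric in the vectors. Every pair thus has the law of the first pair, and
$$\frac\nu p=\frac{n-1}{n-2}(1-r^2)=1-Q_2.$$
Hence $q_2=-1/N_2$, and $q_j=0$ for $j>2$. Apply equation 2.3 and lemma 1. ∎

Larger gains need more control over $\nu$. We obtain it by freezing some samples and balancing the rest.

**Lemma 3.** *For all large $n$ and $2\le m\le n/4$, every symmetric law supported on $|r|\le1/5$ is the overlap law of a design.*

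**Proof.** Draw $x$ from the law, and put $i=|x-n/4|$. Place $2i$ samples in every $S_j$ and another $2i$ samples in none. There remain $n'=n-4i\ge4n/5$ samples, and $n'$ is a multiple of 4. Split them with $m$ sign vectors that are orthogonal to each other and to $\mathbf 1$. Every overlap is then $2i+n'/4=n/4+i$.

The vectors exist by the following argument, as in de Launey (2000). Every large odd integer is a sum of three primes, each asymptotic to a third of it (Haselgrove, 1951). Write $n'/2-3=p_1+p_2+p_3$ in this way. Hadamard matrices of the orders $2(p_l+1)$ exist (Paley, 1933). These orders sum to $n'$, and each exceeds $n/4+1$ for large $n$. Normalize the first row of each matrix to all ones, and concatenate their next $m$ rows. ∎

**Theorem 3.** *Let $n$ be large and $2\le m\le n/4$.*

*i. If $G\le1/(n-2)$ and $nG\to\theta\in(\sqrt6-2,1]$, there is a design with gain at least $G$ and risk at most $(\theta^2+4\theta-2+o(1))/n^2$.*

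*ii. Fix $0<t_1<t_2$ with $3-\sqrt6<t_1^2<t_2^2<1$. There is a design whose overlaps all satisfy $t_1\le|t|\le t_2$, with gain at least $(1-t_2^2)/(n-2)$ and risk at most $e^{-c\sqrt n}$. Here $c$ depends on $t_1,t_2$.*

*iii. For each $\delta\in(0,1/10)$, there is a $K$ such that, whenever $K/n^2\le G\le1/(Kn)$, some design has gain at least $G$ and risk at most $2^{-(1-5\delta)\sqrt{2/G}}$.*

**Proof.** (i) Take the largest overlap $x\ge n/4$ with $Q_2(x)\le-G$. Use lemma 3 with the law concentrated on $x$ and $k-x$. Then $t^2\to1-\theta$, so $n^2q_4\to\theta^2+4\theta-2>0$.

Stirling's formula gives $p(x)\ge c/\sqrt n$, and $N_j\ge cn^6$ for $6\le j\le k$. Since $N_jp(x)Q_j(x)^2\le1$, we have $|q_j|\le Cn^{-11/4}$ for all these $j$. The risk is at most the largest of $q_2,q_4,\dots$.

(ii) Let $\nu$ be $p$ conditioned on $t_1\le|t|\le t_2$. This event has probability bounded away from zero, so $\nu/p$ is bounded. By Parseval's identity, $\sum_jN_jq_j^2$ is bounded too.

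Both $t^2-1$ and $t^4-6t^2+3$ are negative on $[t_1,t_2]$. Lemma 2(i) therefore applies with constant $a,b$, and all generators of order at most $c\sqrt n$ have $\kappa V\le0$. Lemma 2(ii) bounds $\kappa$ by $Cn^62^{-c\sqrt n}$ for the others. The gain follows from definition 3, and lemma 3 supplies the design.

(iii) The proof is in the appendix. ∎

## 5 Selection of the Overlaps

**Theorem 4.** *For $2\le m\le n-1$,*
$$R^*_{n,m}(G)=0\quad\text{if and only if}\quad G\le\frac2{n(n-3)}.$$
*Now let $n\to\infty$ through multiples of 4, with $2\le m\le n/4$ and $G\le1/(n-2)$.*

*i. For each fixed $\varepsilon>0$, there are $c,C>0$ such that, for all large $n$,*
$$e^{-C/\sqrt G}\le R^*_{n,m}(G)\le e^{-c/\sqrt G}\qquad\text{whenever}\qquad\frac{2+\varepsilon}{n^2}\le G\le\frac{\sqrt6-2-\varepsilon}{n}.$$

*ii. If $n^2G\to\infty$ and $nG\to0$, then*
$$R^*_{n,m}(G)=2^{-(1+o(1))\sqrt{2/G}}.$$

*iii. If $nG\to\theta\in(\sqrt6-2,1]$, then*
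$$R^*_{n,m}(G)=\frac{\theta^2+4\theta-2+o(1)}{n^2}.$$

**Proof.** Equation 3.8 with $d=k$ gives
$$R\ge2(N_2G-1)\Big/\binom nk.\tag{5.1}$$
Together with theorem 2, this proves the first statement.

For the lower bounds in parts i and ii, first suppose that $G\ge64/n^2$. Take $d=\lceil\sqrt{2/G}\rceil+2$, which lies between $\sqrt n$ and $n/4$ for large $n$. The parenthesis in equation 3.8 is at least $(d-1)^2G/2-1\ge1/n$. Hence
$$R\ge\frac2n\,2^{-d}\Big(1-\frac{2d}n\Big)^d.$$
This is at least $e^{-C/\sqrt G}$, and it equals $2^{-(1+o(1))\sqrt{2/G}}$ if $n^2G\to\infty$. For $(2+\varepsilon)/n^2\le G<64/n^2$, equation 5.1 gives $R\ge c2^{-n}$, which suffices.

The upper bound in part ii follows from theorem 3(iii), since $\delta$ is arbitrary. For part i, fix $\delta$ and the corresponding $K$, and cover the range in three pieces:

- For $K/n^2\le G\le1/(Kn)$, use theorem 3(iii).
- For smaller $G$, use the design for $G=K/n^2$.
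- For larger $G$, use theorem 3(ii) with $t_2^2<3-\sqrt6+\varepsilon$.

For part iii, a gain of at least $G$ forces $E_\nu t^2\le1-\theta+o(1)$. The polynomial $Q_4$ is convex in $t^2$, and $t^4-6t^2+3$ is decreasing in $t^2$ on $[0,3]$. Jensen's inequality and theorem 1(ii) give
$$n^2R\ge n^2q_4\ge(1-\theta)^2-6(1-\theta)+3-o(1)=\theta^2+4\theta-2-o(1).$$
Theorem 3(i) gives the matching upper bound. ∎

**Corollary 1.** *For large $n$, every block-regularized design is worse than random splitting for some regression problem with squared loss that satisfies $\omega+\gamma>2\tau$. For $m\le n/4$, some block-regularized design nevertheless has risk at most $e^{-c\sqrt n}$.*

**Proof.** Block regularization means that $|t|\le E_p|t|=\sqrt{2/\pi}+o(1)$ for every pair. Thus $G\ge(1-2/\pi-o(1))/n$, and the right side of equation 3.8 is positive for some $d=O(\sqrt n)$. The proof of that bound uses only the problems in remark 2 of order at most $d$. One of them must therefore have $\kappa>0$, and remark 3 applies to it.

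For the second claim, note that $3-\sqrt6<2/\pi$, and use theorem 3(ii) with $t_2^2<2/\pi$. ∎

**Remark 4.** The safe overlaps in theorem 3(ii) lie at distance just above $\frac14\sqrt{(3-\sqrt6)n}\approx0.186\sqrt n$ from $n/4$. Moving them to $n/4$ raises the gain by a factor of about $2.2$. It also raises the risk from $\exp(-\Theta(\sqrt n))$ to about $3/n^2$.

## 6 Conclusion

Block regularization cannot guarantee a variance reduction for every symmetric algorithm. Among data-independent designs with $m<n$, the best design that has this guarantee reduces the splitting variance of mean regression by the fraction $2(m-1)/(n(n-3))$. No design with the guarantee gains more than $O(m/n^2)$ on any problem. For $m\le n/4$, theorem 4 gives the price of larger gains, with a phase transition at the fraction $\sqrt6-2$ of the balanced gain.

These are worst-case statements, and the algorithms in the lower bounds are artificial. The results do not suggest that balanced partitions are harmful in ordinary use, since their largest possible loss is much smaller than their gain for mean regression. We have not determined the constant in the exponent when $nG$ tends to a limit in $(0,\sqrt6-2)$, or the behavior at the threshold itself.

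## Appendix: Proof of Theorem 3(iii)

Here $c,C$ may depend on $\delta$. Choose a smooth even function $F:\mathbb R\to[0,1]$, supported in $[-1,1]$, with
$$F(s)=1-s^2-\delta s^4\qquad\text{for }|s|\le1-\delta.$$
This is possible because the polynomial is positive on that interval. Put
$$r_0=\frac1n\sqrt{\frac{2(1-\delta)}G},\qquad T=\sqrt n\,r_0,\qquad s=\frac r{r_0}.$$
For large $K$, we have $r_0\le\delta/2$ and $T^2\ge K$. Define $\nu=pF(s)/Z$, where $Z=E_pF(s)\le1$. Lemma 3 realizes this law. Let
$$w(s)=F(s)-(1-s^2-\delta s^4),$$
which vanishes for $|s|\le1-\delta$.

**A.1 Tail Bounds.** Under the law $h_dp$, the variable $x-d$ is hypergeometric with $k-d$ draws, and $Er=d/(n-d)$. For $0\le d\le(1-3\delta)nr_0$, it follows that $0\le Es\le1-5\delta/2$. The inequality of Hoeffding (1963) for sampling without replacement gives $P(|s-Es|\ge z)\le2e^{-T^2z^2/4}$. Therefore
$$E_p\big[h_d\,(1+|s|)^8\,\mathbf 1\{|s|\ge1-2\delta\}\big]\le Ce^{-cT^2}.\tag{A.1}$$
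Taking $d=0$, we see that $E_pw^2$ and $|E_pw|$ are at most $Ce^{-cT^2}$. The same tail bound gives $Z\ge1/2$ for large $K$.

**A.2 The Gain and the Low Orders.** By equation 2.2,
$$s^2+\delta s^4=c_0+c_2Q_2+c_4Q_4,$$
where $c_2\ge(1-\zeta_1)r_0^{-2}$ and $c_4\ge cr_0^{-4}$. For every function $f$,
$$Z(E_pf-E_\nu f)=c_2E_p[Q_2f]+c_4E_p[Q_4f]-E_p[(w-E_pw)f].\tag{A.2}$$
Take $f=Q_j$ and use $\sum_jN_j(E_p[wQ_j])^2=E_pw^2$. For large $K$, this yields
$$-q_2\ge\frac{2(1-\delta)}{nT^2}=G,\qquad-q_4\ge\frac c{n^2T^4},\qquad\sum_{j\ge6}N_jq_j^2\le Ce^{-cT^2}.$$
So the gain is at least $G$. Lemma 2(i) applies with $a=cT^{-4}$ and $b=Ce^{-cT^2}$. For large $K$, every generator of order $d\le\sqrt n$ has $\kappa V\le0$.

**A.3 The Middle Orders.** Let $f=B(\mathcal L)h_d$ with $\sqrt n<d\le(1-3\delta)nr_0$. Since $d/(nr_0)\ge1/T$, the first two terms on the right side of equation A.2 satisfy
$$c_2\eta_{d,2}B_2+c_4\eta_{d,4}B_4\ge cT^{-4}\sigma.$$

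To bound the last term, write $\mathcal L$ in the variable $s$:
$$\mathcal L/n=-(T^{-2}+s^2/n)\nabla_2+s\nabla_1.$$
Here $\nabla_1$ and $\nabla_2$ are the first and second central difference quotients with step $4/(nr_0)\le\delta/2$. They are local averages of the first and second derivatives.

We have $|w^{(i)}(s)|\le C(1+|s|)^{4-i}$ for $0\le i\le4$. The same bounds therefore hold for $(\mathcal L/n)w$ with $i\le2$, and for $(\mathcal L/n)^2w$ with $i=0$. Each application of $\mathcal L$ enlarges the support by at most one step. Hence
$$|(\mathcal L/n)^iw|\le C(1+|s|)^4\,\mathbf 1\{|s|\ge1-2\delta\}\qquad(i=0,1,2).$$
Self-adjointness and equations 3.7 and A.1 now give
$$\big|E_p[(w-E_pw)f]\big|\le\big|E_p[h_d\,B(\mathcal L)w]\big|+B(0)\,|E_pw|\le C\sigma e^{-cT^2}.$$
For large $K$, this is at most $cT^{-4}\sigma$. Thus $\kappa V\le0$ for these generators too.

**A.4 The High Orders.** We have $|\nu/p-1|\le1$. Lemma 2(ii), applied to the remaining generators, gives
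$$R\le Cn^6\,2^{-(1-3\delta)nr_0}\le Cn^6\,2^{-(1-4\delta)\sqrt{2/G}}.$$
Since $\sqrt{2/G}\ge\sqrt n$, the right side is at most $2^{-(1-5\delta)\sqrt{2/G}}$ for large $n$. ∎
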